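\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathscr{T}}

\title{Graph recovery without a Positivstellensatz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henrion and Lasserre proved that a hierarchy of semidefinite programs recovers all moments of the measure carried by the graph of a bounded function, given only linear measurements of that function. Their proof extracts a weak-star limit of optimal solutions, represents it by a measure through Putinar's Positivstellensatz, and disintegrates this measure. We give a short proof in which none of these steps occurs. It compares the value variable with a polynomial approximant of the function, and uses only positivity on squares, the Cauchy--Schwarz inequality and dominated convergence. The same argument shows that minimizing a single moment is enough to recover all the others.
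\end{abstract}

\maketitle

\section{Convergence problem: from pseudo-moments to moments}

In density estimation, a bounded function $f$ on a set $X\subset\R^n$ is observed through its linear measurements $\int \xx^\alpha f\,d\lambda$, where $\lambda$ is a known measure. The Christoffel--Darboux method of \cite{momgraph} can reconstruct even a discontinuous $f$, but it needs the nonlinear quantities
\begin{equation}\label{moments}
\mu_{\alpha,k}\,:=\,\int_X \xx^\alpha f(\xx)^k\,d\lambda(\xx),\qquad (\alpha,k)\in\N^n\times\N .
\end{equation}
These are the moments of a measure $\mu$ carried by the graph $y=f(\xx)$.

The work \cite{HL} of Henrion and Lasserre computes the missing moments, those with $k\geq2$. At relaxation order $r$ one minimizes a trace, or a weighted sum, over the pseudo-moments of degree at most $2r$ that agree with the data. Their main result \cite[Theorems 4.1 and 4.2]{HL} is that the minimizers converge to \eqref{moments} as $r\to\infty$. The difficulty is that pseudo-moments need not come from a measure. The proof in \cite{HL}, the only one we know of, overcomes it in three stages.

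\subsection*{Compactness}
The minimizers are rescaled into the unit ball of $\ell_\infty$, where a weak-star convergent subsequence is extracted.

\subsection*{Representation}
The constraints generate an Archimedean quadratic module. By Putinar's Positivstellensatz \cite{putinar}, the limit is therefore the moment sequence of a measure.

\subsection*{Disintegration}
This measure is disintegrated over $X$. Moment determinacy identifies its marginal with $\lambda$ and its conditional mean with $f$. Jensen's inequality for the conditional measures then shows that its moments dominate those of $\mu$, and optimality forces equality.

\subsection*{Contribution}
We remove all three stages and work with the pseudo-moments themselves. Let $\phi$ be feasible, and let $p$ and $w$ be squares of polynomials, close to $f$ and $\xx^\alpha$ respectively. In the list
\[
\phi(wp^k),\quad \phi(wp^{k-1}y),\quad \phi(wp^{k-2}y^2),\quad\ldots,\quad\phi(wy^k),
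\]
the first two terms are data and the last is nearly the unknown moment. Second differences contain the factor $(y-p)^2$, so the list is convex, and this bounds the unknown moment from below. First differences contain the factor $y-p$, so they are small once $\phi((y-p)^2)$ is small. These two observations give both convergence theorems, as well as the uniqueness theorem for the underlying linear program (LP) on measures \cite[Theorem 3.1]{HL}.

The hierarchies, the idea that $\mu$ minimizes every moment at once, and the use of dominated convergence for the weighted criterion are due to \cite{HL}. Our other ingredients also have precedents. Lasserre \cite[Section 2.3]{lasserre}, building on Helton and Nie \cite{HN}, proves a Jensen inequality for pseudo-moments by subtracting a tangent and recognizing a sum of squares. Our lower bound does this with a point of tangency $p(\xx)$ that varies with $\xx$. Deducing convergence from the test functions $1,y,y^2$ is the idea of Korovkin's theorem; see \cite{altomare}. It is close to the use of the Kadec property by Borwein and Lewis \cite{BL}. Passing from one-sided bounds to convergence in $\ell_1$ is Scheff\'e's argument \cite{scheffe}. Finally, Henrion \cite{henrion} uses $L^2$ density of sums of squares in place of a Positivstellensatz for a different, regularized hierarchy.

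\section{Problem statement}

Let $X=\{\xx\in\R^n: g_j(\xx)\geq0,\ j=1,\ldots,m\}\subseteq[0,1]^n$, where $g_j\in\R[\xx]$, and let $Y=[0,\gamma]$ with $\gamma>0$. Fix a Borel probability measure $\lambda$ on $X$ and a Borel function $f:X\to Y$. The measure $\mu=\delta_{f(\xx)}(dy)\,\lambda(d\xx)$ has the moments \eqref{moments}. Throughout, $d=(\alpha,k)\in\N^{n+1}$ is the exponent of the monomial $\xx^\alpha y^k$, and $|d|$ is its degree. We write $\N^{n+1}_t:=\{d:|d|\leq t\}$.

\begin{problem}
With $D:=\{(\alpha,k):k\leq1\}$, compute each moment of $\mu$ to any accuracy from the data $(\mu_d)_{d\in D}$.
\end{problem}

\subsection*{Further notations}
The norm of $L^2(\lambda)$ is $\Vert\cdot\Vert$. A sequence $\phi=(\phi_d)_{|d|\leq2r}$ is identified with the linear functional $\xx^\alpha y^k\mapsto\phi_{\alpha,k}$ on polynomials of degree at most $2r$. Put
\[
g_0:=1,\qquad g_{m+1}:=n-\sum_{i=1}^n x_i^2,\qquad g_{m+2}:=y(\gamma-y),
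\]
and $r_j:=\lceil\deg(g_j)/2\rceil$. The localizing matrix $\M_t(g\,\phi)$ represents the quadratic form $q\mapsto\phi(gq^2)$ on polynomials of degree at most $t$, in the monomial basis. For $g=1$ it is the moment matrix $\M_t(\phi)$.

For $r\geq \bar r:=\max_j r_j$, the feasible set $\F_r$ of \cite{HL} consists of the $\phi=(\phi_d)_{|d|\leq2r}$ such that
\[
\M_{r-r_j}(g_j\,\phi)\succeq0\quad(j=0,\ldots,m+2),\qquad
\phi_d=\mu_d\quad(d\in D\cap\N^{n+1}_{2r}).
\]
The equality constraints say that, in degree at most $2r$,
\begin{equation}\label{data}
\phi(u+vy)\,=\,\int_X(u+vf)\,d\lambda,\qquad u,v\in\R[\xx].
\end{equation}

\subsection*{A preliminary result}
Everything below follows from two properties of feasible sequences. Neither involves a cost.

\begin{theorem}\label{th-key}
Let $\phi^r\in\F_r$ for all large $r$.
\begin{enumerate}
\item[(i)] For every $d\in\N^{n+1}$ one has $\liminf_{r\to\infty}\phi^r_d\geq\mu_d$.
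\item[(ii)] If $\phi^r_{0,2}\to\mu_{0,2}$, then $\phi^r_d\to\mu_d$ for every $d\in\N^{n+1}$.
\end{enumerate}
\end{theorem}

We prove it in Section \ref{proofs}.

\section{Uniqueness for the LP on measures}\label{LP}

Fix weights $(\theta_d)_{d\in\N^{n+1}}$ with
\begin{equation}\label{weights}
\theta_d\geq0,\qquad\theta_{0,2}>0,\qquad\sum_{d=(\alpha,k)}\theta_d\,\gamma^k<\infty,
\end{equation}
and set $\T(\phi):=\sum_d\theta_d\,\phi_d$. In such sums, finite sequences are padded with zeros. Consider the LP
\begin{equation}\label{lp}
\inf_\nu\ \{\,\T(\nu):\ \nu_d=\mu_d,\ d\in D\,\}
\end{equation}
over nonnegative measures $\nu$ on $X\times Y$, with moments $\nu_d$. The next statement contains \cite[Theorems 2.1 and 3.1]{HL}.

\begin{theorem}\label{th-lp}
Every feasible $\nu$ in \eqref{lp} satisfies $\nu_d\geq\mu_d$ for all $d$, and \eqref{lp} has $\mu$ as its only minimizer.
\end{theorem}

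\begin{proof}
The moments of $\nu$ of degree at most $2r$ form an element of $\F_r$. Theorem \ref{th-key}(i) gives $\nu_d\geq\mu_d$, hence $\T(\nu)\geq\T(\mu)$. Equality forces $\nu_{0,2}=\mu_{0,2}$. Then all moments agree by Theorem \ref{th-key}(ii), and $\nu=\mu$ by the Weierstrass theorem.
\end{proof}

\begin{remark}\label{rem-weights}
In \cite{HL} the weights are introduced as a nonnegative summable sequence. The proof of \cite[Theorem 4.2]{HL} uses that every $\theta_d$ is positive and that $\sum_d\theta_d\gamma^{2\lceil k/2\rceil}<\infty$. These conditions imply \eqref{weights}. Some such conditions are needed, since all feasible measures have the same cost if $\theta=0$ or $\T(\mu)=\infty$.

The sample weights of \cite[(3.1)]{HL},
\begin{equation}\label{sample}
\theta_{\alpha,k}=c^{-2k-1}\binom{n-1+|\alpha|}{|\alpha|}^{-1},\qquad c>\max(1,\gamma),
\end{equation}
are meant to be summable but are not, because the binomial coefficient is the number of $\alpha$ of the given degree. An extra factor $2^{-|\alpha|}$ makes them satisfy \eqref{weights}. Even without it, Theorems \ref{th-lp} and \ref{th-infinite} hold for \eqref{sample} whenever $\T(\mu)$ is finite, as we check at the end of Section \ref{proofs}. We make no claim when $\T(\mu)=\infty$.
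\end{remark}

\section{Asymptotic recovery}

\subsection{Recovery with the trace criterion}
Fix an integer $s\geq1$, and let
\[
\T_s(\phi)\,:=\,\operatorname{trace}\M_s(\phi)\,=\,\sum_{|d|\leq s}\phi_{2d}.
\]
The first hierarchy of \cite{HL} is
\begin{equation}\label{sdp-trace}
\tau_r\,=\,\inf\,\{\,\T_s(\phi):\ \phi\in\F_r\,\},\qquad r\geq\max(s,\bar r).
\end{equation}

\begin{theorem}\label{th-finite}
The infimum in \eqref{sdp-trace} is attained, $\tau_r\leq\T_s(\mu)$, and $\tau_r\to\T_s(\mu)$. For any choice of minimizers $\phi^r$,
\[
\lim_{r\to\infty}\phi^r_d\,=\,\mu_d\qquad\forall d\in\N^{n+1}.
\]
Also, $\T_s(\mu)\leq\T_s(\nu)$ for every measure $\nu$ feasible in \eqref{lp}.
\end{theorem}

This is \cite[Theorem 4.1]{HL}, where convergence is stated for $|d|\leq2s$ only. (For $s=0$ that statement concerns just the prescribed mass.)

\subsection{Recovery with the weighted criterion}
With weights as in \eqref{weights}, the second hierarchy is
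\begin{equation}\label{sdp-weight}
\tau'_r\,=\,\inf\,\{\,\T(\phi):\ \phi\in\F_r\,\},\qquad r\geq\bar r.
\end{equation}

\begin{theorem}\label{th-infinite}
The infimum in \eqref{sdp-weight} is attained, $\tau'_r\leq\T(\mu)$, and $\tau'_r\to\T(\mu)$. For any choice of minimizers $\phi^r$,
\[
\lim_{r\to\infty}\phi^r_d\,=\,\mu_d\qquad\forall d\in\N^{n+1}.
\]
\end{theorem}

This is \cite[Theorem 4.2]{HL}. Since \eqref{weights} allows zero weights, the trace is a special case of $\T$, and one proof serves for both theorems.

\section{Proofs}\label{proofs}

\subsection*{Bounds on feasible points}
Let $\phi\in\F_r$. As $\M_r(\phi)\succeq0$, the formula $\Vert q\Vert_\phi:=\phi(q^2)^{1/2}$ defines a seminorm on polynomials of degree at most $r$, with the Cauchy--Schwarz inequality $|\phi(qq')|\leq\Vert q\Vert_\phi\Vert q'\Vert_\phi$. By \eqref{data}, $\Vert u\Vert_\phi=\Vert u\Vert$ when $u$ depends only on $\xx$. Multiply the identities
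\[
\gamma y=y^2+g_{m+2},\qquad\gamma^2-y^2=(\gamma-y)^2+2g_{m+2}
\]
by $q^2$, where $\deg q\leq r-1$, and apply $\phi$. We get $\phi(yq^2)\geq0$ and $\Vert yq\Vert_\phi\leq\gamma\Vert q\Vert_\phi$. Consequently, for $q\in\R[\xx,y]$ and $u\in\R[\xx]$,
\begin{align}
\phi(y^jq^2)&\geq0&&\text{if } j+2\deg q\leq2r,\label{pos}\\
\Vert uy^j\Vert_\phi&\leq\gamma^j\Vert u\Vert&&\text{if } j+\deg u\leq r.\label{norm}
\end{align}
A monomial of degree at most $2r$ is a product of two monomials of degree at most $r$, and $\Vert\xx^\beta\Vert\leq1$ for all $\beta$. So Cauchy--Schwarz and \eqref{norm} give
\begin{equation}\label{bound}
|\phi_{\alpha,k}|\leq\gamma^k,\qquad(\alpha,k)\in\N^{n+1}_{2r}.
\end{equation}

\subsection*{Proof of Theorem \ref{th-key}}
Any Borel function $h:X\to[0,b]$, $b>0$, is the $\lambda$-a.e.\ limit of squares of polynomials that are at most $b$ on $X$. Indeed, continuous functions are dense in $L^1(\lambda)$, so $\sqrt h$ is the a.e.\ limit of continuous functions $h_i$, which we may truncate to $[0,\sqrt b]$. By the Weierstrass theorem, choose a polynomial within $\sqrt b/i$ of $(1-1/i)h_i$ on $X$, and square it. Below, $p\to f$ and $w\to\xx^\alpha$ denote limits along such sequences, with $b=\gamma$ and $b=1$. Integrals then converge by dominated convergence.

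Fix $d=(\alpha,k)$ with $k\geq2$, the other moments being prescribed. Fix squares $p,w\in\R[\xx]$ with $p\leq\gamma$ on $X$. Take $r$ so large that the finitely many polynomials below have degree at most $r$.

(i) Put $a_j:=\phi^r(w\,p^{k-j}y^j)$ for $0\leq j\leq k$. By \eqref{pos},
\[
a_{j+2}-2a_{j+1}+a_j\,=\,\phi^r\big(y^j\,\underbrace{w\,p^{k-2-j}(y-p)^2}_{\text{a square}}\big)\,\geq\,0,\qquad0\leq j\leq k-2.
\]
The increments of $(a_j)$ are thus nondecreasing, so $a_k\geq a_0+k(a_1-a_0)$. Here $a_0$ and $a_1$ are given by \eqref{data}. Moreover, by Cauchy--Schwarz and \eqref{norm},
\[
|\phi^r_d-a_k|\,=\,\big|\phi^r\big(1\cdot(\xx^\alpha-w)y^k\big)\big|\,\leq\,\gamma^k\Vert\xx^\alpha-w\Vert.
\]
Therefore
\[
\liminf_{r\to\infty}\phi^r_d\,\geq\,\int_Xw\,\big(p^k+kp^{k-1}(f-p)\big)\,d\lambda\,-\,\gamma^k\Vert\xx^\alpha-w\Vert.
\]
The right-hand side tends to $\mu_d$ as $p\to f$ and $w\to\xx^\alpha$.

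(ii) Expanding $(y-p)^2$ and using \eqref{data} gives
\begin{equation}\label{variance}
\Vert y-p\Vert_{\phi^r}^2\,=\,\phi^r_{0,2}-\mu_{0,2}+\Vert f-p\Vert^2.
\end{equation}
Next, $\xx^\alpha(y^k-p^k)=\sum_{j=0}^{k-1}(y-p)\cdot\xx^\alpha p^{k-1-j}y^j$. Applying Cauchy--Schwarz and \eqref{norm} to each term yields
\begin{equation}\label{telescope}
\Big|\phi^r_d-\int_X\xx^\alpha p^k\,d\lambda\Big|\,\leq\,k\gamma^{k-1}\Vert y-p\Vert_{\phi^r}.
\end{equation}
If $\phi^r_{0,2}\to\mu_{0,2}$, it follows that
\[
\limsup_{r\to\infty}|\phi^r_d-\mu_d|\,\leq\,k\gamma^{k-1}\Vert f-p\Vert+\int_X|f^k-p^k|\,d\lambda,
\]
and the right-hand side tends to $0$ as $p\to f$. \qed

\subsection*{Proof of Theorems \ref{th-finite} and \ref{th-infinite}}
The finite-dimensional set $\F_r$ is closed, and it is bounded by \eqref{bound}. It contains the truncation of $\mu$, whose cost is at most $\T(\mu)$. Hence \eqref{sdp-weight} has minimizers, and any minimizer $\phi^r$ satisfies $\T(\phi^r)\leq\T(\mu)$. Write $t^+:=\max(t,0)$. The identity $|t|=t+2(-t)^+$ gives
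\[
\sum_d\theta_d\,|\phi^r_d-\mu_d|\,=\,\underbrace{\T(\phi^r)-\T(\mu)}_{\leq0}\,+\,2\sum_d\theta_d\,(\mu_d-\phi^r_d)^+.
\]
Each term of the last sum tends to $0$ by Theorem \ref{th-key}(i), and is at most $2\theta_d\gamma^k$ by \eqref{bound}. By \eqref{weights} and dominated convergence, that sum tends to $0$, and so does the left-hand side. Thus $\tau'_r\to\T(\mu)$, and $\phi^r_d\to\mu_d$ whenever $\theta_d>0$. This includes $d=(0,2)$, so Theorem \ref{th-key}(ii) gives convergence for any remaining $d$. Theorem \ref{th-infinite} is proved.

For Theorem \ref{th-finite}, take $\theta_{2d}=1$ for $|d|\leq s$, and all other weights zero. Then $\T=\T_s$, and \eqref{weights} holds because $s\geq1$. The assertion about $\nu$ follows from Theorem \ref{th-lp}. \qed

\subsection*{Proof of the claim in Remark \ref{rem-weights}}
The summability in \eqref{weights} served only to make $\T(\mu)$ finite and to dominate the last series above. For the weights \eqref{sample} we use a sharper dominating sequence. In the proof of \eqref{bound}, choose both factors divisible by the monomial with exponent $\lfloor d/2\rfloor$, taken entrywise, and share the leftover variables as evenly as possible. This gives $|\phi_d|\leq b_d:=\gamma^k\mu_{2\lfloor\alpha/2\rfloor,0}$, and likewise $\mu_d\leq b_d$. Now $\theta_{\alpha,k}\leq c^{-2k}\theta_{2\lfloor\alpha/2\rfloor,0}$, and the map $\alpha\mapsto2\lfloor\alpha/2\rfloor$ is $2^n$-to-one. Hence
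\[
\sum_d\theta_d\,b_d\,\leq\,2^n\,\T(\mu)\sum_{k\geq0}(\gamma/c^2)^k,
\]
which is finite when $\T(\mu)$ is. \qed

\section{Conclusion}

The convergence theorems of \cite{HL} can be proved without solving a moment problem. The data fix every feasible functional on polynomials that are affine in $y$, and the factors $y-p$ and $(y-p)^2$ carry this information to all powers of $y$.

The proof also shows that the hierarchy can be lightened. The localizing matrices of $g_1,\ldots,g_{m+1}$ were never used, so they may be dropped, and $X$ may be any compact subset of $[0,1]^n$. Moreover, $\T_1(\phi)$ equals $\phi_{0,2}$ plus prescribed terms, so it suffices to minimize that one moment.

This last choice comes with an error bound. Its minimizers satisfy $\phi^r_{0,2}\leq\mu_{0,2}$, and \eqref{variance} and \eqref{telescope} do not require $p$ to be a square. For every $p\in\R[\xx]$ of degree at most $t$, where $t\geq1$, with $|p|\leq\gamma$ on $X$, they give
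\[
|\phi^r_{\alpha,k}-\mu_{\alpha,k}|\,\leq\,2k\gamma^{k-1}\Vert f-p\Vert\qquad\text{whenever } r\geq\max(\bar r,|\alpha|+kt).
\]
In particular, if $f$ is a polynomial, each moment is recovered exactly at a finite order.

\end{document}
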